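\documentclass[letterpaper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cW}{{\cal W}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Counting Conflicts: A Short Competitive Analysis of Balanced Transaction Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the synchronous scheduling of a batch of $n$ transactions, with fixed
durations and fixed read and write sets, on $s$ shared resources. The main
theorem of Sharma and Busch states that their contention manager
{\sf Clairvoyant} is $O(\ell\sqrt{s/\beta})$-competitive. Here every writing
transaction writes at least a fraction $\beta$ of the resources it accesses, and
$\ell$ is logarithmic in the ratio of the longest to the shortest duration. We
give a short proof that counts conflicting pairs instead of bounding degrees. If
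the algorithm's grouping of transactions is omitted, one count gives the ratio
$\sqrt{2s/\beta}+1$. For the unmodified algorithm, the same count and a halving
step give $12\sqrt{\ell s/\beta}+1$. This strengthens the theorem and closes a
gap in its original proof. The argument also gives the ratio
$O(\sqrt{\ell s/\beta}\,\log n)$, with probability at least $1-1/n$, for their
randomized manager {\sf Non-Clairvoyant}, provided that all conflicts are
resolved in every step and that the winner of a tie is treated like any other
winner.
\end{abstract}

\section{Introduction}

Transactional memory lets the threads of a multi-core program access shared
resources in atomic blocks called transactions. Two transactions conflict when
one writes a resource that the other accesses. A {\em contention manager} then
decides which of them aborts, and it is {\em greedy} if the loser restarts at
once. A manager is judged by its {\em competitive ratio}, the time it needs to
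commit all transactions divided by the optimal time.

For general workloads, Attiya {\em et al.}~\cite{AEST} obtained the ratio $O(s)$,
where $s$ is the number of resources. Sharma and Busch~\cite{SB} considered
batches in which every writing transaction writes at least a fraction $\beta$ of
the resources it accesses. Their main theorem \cite[Theorem~1]{SB} bounds the
ratio of Algorithm {\sf Clairvoyant} by $O(\ell\sqrt{s/\beta})$, where $\ell$
counts the binary scales spanned by the durations. The algorithm groups
transactions by duration and by size. The analysis proves two competitive bounds
for each subgroup, one from the maximum degree of the conflict graph and one from
the number of transactions, and sums the smaller of the two over the subgroups.

We show that the square root has a more direct source. If no transaction waits
needlessly, then any two moments of the schedule are linked by a common
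transaction or by a conflicting pair. So the {\em square} of the length of the
schedule is at most a weighted number of conflicts, and this number is easy to
bound.

\subsection{Contributions}

We work in the model of~\cite{SB}, made explicit in Section~\ref{sec:model}. All
$n$ transactions are issued together, their durations and access sets are fixed,
and conflicts are resolved in synchronous steps. Every upper bound below comes
from one count of conflicting pairs (Lemma~\ref{lem:pairs}), and no proof relies
on an outside result.

\begin{itemize}
\item If all writing transactions form a single subgroup, {\sf Clairvoyant} has
ratio at most $\sqrt{2s/\beta}+1$ (Theorem~\ref{thm:plain}). The proof has no
threshold, case distinction or summation over scales. The manager is still greedy
and polynomial time, it keeps the pending commit property, and it does not need
to know the durations.

\item With the subgroups of~\cite{SB} and arbitrary choices of independent sets,
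{\sf Clairvoyant} has ratio at most $12\sqrt{\ell s/\beta}+1$
(Theorem~\ref{thm:main}). This is the main theorem of~\cite{SB}, for the same
algorithm, with $\ell$ improved to $\sqrt{\ell}$.

\item Taking expectations in that proof gives {\sf Non-Clairvoyant} expected
ratio $O(\sqrt{\ell s/\beta})$, and ratio $O(\sqrt{\ell s/\beta}\,\log n)$ with
probability at least $1-1/n$ (Theorem~\ref{thm:random}). Here $n\ge2$, and the
winner of a tie is treated like any other winner.
\end{itemize}

Avoiding degree bounds also closes a gap. In the arXiv version of~\cite{SB}, the
proof of Lemma~1 bounds the degree of a transaction by counting the writers of
its resources. This omits the transactions that only read a resource it writes,
and Section~\ref{sec:tight} shows that the lemma fails for $\beta=1/2$. The
hardness theorem of~\cite{SB} is a separate, direct reduction from graph
coloring, and we do not revisit it.

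\subsection{Related Work}

For $\beta=1$ and no read-only transactions, the problem is that of scheduling
tasks on prescribed sets of processors. Bampis {\em et al.}~\cite{BCFFI} proved
an $O(\sqrt s)$ ratio for first-fit with unit durations, and obtained a
$3\sqrt s$-approximation for arbitrary durations by splitting and rounding. The
shortest earlier argument we know for a bound of order $\sqrt s$ is the one used
by Busch {\em et al.}~\cite{BCKP} and Adhikari {\em et al.}~\cite{ABK}. It
separates transactions at size $\sqrt s$: the large ones are few, and the small
ones have low degree. That argument assumes unit durations and a bound on the
number of all accesses to a resource. When reads can be shared, the optimal
makespan supplies no such bound.

Our ingredients have familiar ancestors. Theorem~\ref{thm:plain} is a weighted
form of the observation that a greedy coloring has an edge between every two
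color classes (compare \cite[Section~5.2]{Diestel}). The fact that a task running
late was running or blocked at every earlier time is standard for dense open shop
schedules; see \cite[Lemma~1]{TXD} and the history given there. The halving step
in Theorem~\ref{thm:main} is a weighted, truncated form of the $O(d\log n)$ bound
for first-fit on $d$-inductive graphs, which is due to Irani~\cite{Irani} and has
a short proof by Smorodinsky~\cite{Smorodinsky}. Random priorities for
transactions, and the estimate of the chance of beating all neighbors, come from
Schneider and Wattenhofer~\cite{SW}. Both algorithms are those of~\cite{SB}.

\paragraph{Outline of Paper.}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:clair}
and~\ref{sec:nonclair} analyze the two algorithms. Section~\ref{sec:tight} gives
two examples that delimit the analysis, and Section~\ref{sec:concl} concludes.

\section{Model and Definitions}\label{sec:model}

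A workload $\cT$ consists of $n$ transactions, issued at time $0$, on $s$
resources. A transaction $T$ has an integer duration $\tau_T\ge1$, accesses a set
$\cR(T)$ of $\lambda(T)$ resources, and writes a subset $\cR_w(T)$ of them. It is
a {\em writer} if $\cR_w(T)\neq\emptyset$, and {\em read-only} otherwise. We
assume that the set $\cW$ of writers is nonempty, and put
\[
\beta=\min_{T\in\cW}\frac{|\cR_w(T)|}{\lambda(T)},\qquad
\ell=\Bigl\lceil\log_2\frac{\tau_{\max}}{\tau_{\min}}\Bigr\rceil+1,
\]
where $\tau_{\max}$ and $\tau_{\min}$ are the longest and shortest durations. The
workload is {\em balanced} if $\beta=\Theta(1)$. Two distinct transactions
{\em conflict} if one writes a resource that the other accesses. For writers,
$T\sim T'$ means that $T$ and $T'$ are equal or conflict.

Step $t=0,1,\dots$ lasts from time $t$ to time $t+1$. A transaction $T$ is
{\em pending} until it {\em commits}, which it does after executing $\tau_T$
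consecutive steps without an abort. In each step, every conflict between two
executing transactions is resolved by aborting one of them. In a greedy schedule
all pending transactions execute in every step. We say that a pending transaction
is {\em under way} if it executed the preceding step without being aborted. No
two transactions under way conflict, a fact that the definition of
{\sf Clairvoyant} in~\cite{SB} also presupposes.

The {\em makespan} is the time of the last commit, $\opt$ is its least possible
value, and the {\em competitive ratio} $CR$ is the makespan divided by $\opt$.

For $X\subseteq\cW$, define the {\em length} and the {\em volume} of $X$ by
\[
\tau(X)=\sum_{T\in X}\tau_T,\qquad V(X)=\sum_{T\in X}\tau_T\,\lambda(T).
\]
The {\em load} of a resource is the length of the set of transactions that write
it. Let $L$ be the largest load. The writers of a resource must run one after
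another, and the $s$ loads add up to
$\sum_{T\in\cW}\tau_T|\cR_w(T)|\ge\beta V(\cW)$. Hence
\begin{equation}\label{eq:load}
L\le\opt\qquad\text{and}\qquad V(\cW)\le sL/\beta .
\end{equation}
Let $M$ be the time at which the last writer commits. No conflicts remain after
that, so a greedy schedule ends within a further $\tau_{\max}\le\opt$ steps.
Therefore
\begin{equation}\label{eq:ratio}
CR\le M/L+1 .
\end{equation}

\section{Clairvoyant Algorithm}\label{sec:clair}

The algorithm uses an ordered partition of the writers into {\em subgroups}. We
consider two partitions.
\begin{itemize}
\item The {\em trivial partition} has the single subgroup $\cW$.
\item The {\em original partition}~\cite{SB} divides $\cW$ by duration into
groups $A_0,\dots,A_{\ell-1}$. Its subgroups are
$A_i^j=\{T\in A_i:2^j\le\lambda(T)<2^{j+1}\}$ for $j\ge0$, in lexicographic order
of $(i,j)$. How the $\ell$ groups are formed will not matter.
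\end{itemize}
The first subgroup with a pending member is {\em active}. The steps in which a
subgroup is active form its {\em phase}, so the phases partition the first $M$
steps.

In step $t<M$, {\sf Clairvoyant} takes the members of the active subgroup that
are under way. It extends them arbitrarily to a maximal conflict-free set $H_t$
of pending members of that subgroup. The transactions in $H_t$ win all their
conflicts, and other conflicts are resolved arbitrarily.

A member of $H_t$ therefore stays in these sets and runs uninterrupted until it
commits; this gives the pending commit property. The set changes only after a
commit and can be recomputed in polynomial time. The analysis uses just two
facts, of which the second is maximality.
\begin{description}
\item[(P1)] $H_t$ is nonempty for every $t<M$, and each $T$ belongs to $H_t$ for
at most $\tau_T$ values of $t$.
\item[(P2)] If $T$ is a pending member of the active subgroup in step $t$, then
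$T\sim T'$ for some $T'\in H_t$.
\end{description}

\subsection{Analysis of Clairvoyant Algorithm}

We first count ordered pairs $T\sim T'$, weighted by their durations.

\begin{lemma}\label{lem:pairs}
For every $X\subseteq\cW$,
\[
\sum_{T,T'\in X:\ T\sim T'}\tau_T\,\tau_{T'}\ \le\ 2L\,V(X).
\]
\end{lemma}

\begin{proof}
Write $T\to T'$ if $T$ accesses a resource that $T'$ writes. For fixed $T$, the
transactions $T'$ with $T\to T'$ have total duration at most $\lambda(T)L$. So the
pairs $T\to T'$ in $X$ contribute at most $L\,V(X)$. Finally, $T\sim T'$ implies
$T\to T'$ or $T'\to T$. This includes the case $T=T'$, since $T$ is a writer.
\qed
\end{proof}

\begin{theorem}[{\sf Clairvoyant} without Grouping]\label{thm:plain}
With the trivial partition, {\sf Clairvoyant} has $CR\le\sqrt{2s/\beta}+1$.
\end{theorem}

\begin{proof}
Let $I_T=\{t:T\in H_t\}$, so that $|I_T|\le\tau_T$ by (P1). Given $t\le t'<M$,
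pick $T'\in H_{t'}$. It is pending in step $t$, so (P2) gives $T\in H_t$ with
$T\sim T'$. By symmetry, the rectangles $I_T\times I_{T'}$ with $T\sim T'$ cover
the whole square $\{0,\dots,M-1\}^2$. Lemma~\ref{lem:pairs} and~\eqref{eq:load}
now give
\[
M^2\le 2L\,V(\cW)\le 2sL^2/\beta ,
\]
and the theorem follows from~\eqref{eq:ratio}.
\qed
\end{proof}

Theorem~\ref{thm:plain} already provides a manager with the guarantees claimed
for {\sf Clairvoyant} in~\cite{SB}. For the original partition, we apply the same
count within each phase.

\begin{lemma}\label{lem:wait}
Let $X$ be the set of pending members of the active subgroup at time $t$. Let $Y$
consist of those still pending $\Delta\ge1$ steps later. Then the phase ends
within $\tau(X)$ steps of time $t$, and
\[
\Delta\,\tau(Y)\le 2L\,V(X).
\]
\end{lemma}

\begin{proof}
In every remaining step $u$ of the phase we have $H_u\subseteq X$, so (P1) gives
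the first claim. By (P1) and (P2), each $T\in X$ commits within
\begin{equation}\label{eq:d}
d(T)=\sum_{T'\in X:\ T\sim T'}\tau_{T'}
\end{equation}
steps. Hence $\Delta\,\tau(Y)\le\sum_{T\in X}\tau_T\,d(T)$, which is the sum in
Lemma~\ref{lem:pairs}.
\qed
\end{proof}

\begin{theorem}[Competitive Ratio of {\sf Clairvoyant}]\label{thm:main}
With the original partition, {\sf Clairvoyant} has $CR\le12\sqrt{\ell s/\beta}+1$.
In particular, it is $O(\ell\sqrt{s/\beta})$-competitive.
\end{theorem}

\begin{proof}
Fix an integer $k$, possibly negative, and consider the phase of $A_i^j$. Every
$X\subseteq A_i^j$ has $V(X)\le2^{j+1}\tau(X)$. By Lemma~\ref{lem:wait}, each
period of $2^{j+3}L$ steps therefore at least halves the length of the pending
part of $A_i^j$. This length is initially at most $V(A_i^j)/2^j$, so after
$\max\{k-j,0\}$ periods it is at most $V(A_i^j)/2^k$. By the first claim of
Lemma~\ref{lem:wait}, the phase lasts at most
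\begin{equation}\label{eq:phase}
\max\{k-j,0\}\cdot2^{j+3}L+V(A_i^j)/2^k
\end{equation}
steps. Sum over $i$ and $j$, using $\sum_{j<k}(k-j)2^j\le2^{k+1}$
and~\eqref{eq:load}:
\[
M/L\ \le\ 16\,\ell\,2^k+\frac{s}{\beta\,2^k}.
\]
Choose $k$ with
$\frac14\sqrt{s/(\beta\ell)}\le2^k<\frac12\sqrt{s/(\beta\ell)}$. The right side
is then at most $(8+4)\sqrt{\ell s/\beta}$, and~\eqref{eq:ratio} applies.
\qed
\end{proof}

\begin{corollary}[Balanced Workload]
On balanced workloads, {\sf Clairvoyant} is $O(\sqrt s)$-competitive with the
original partition when $\ell=O(1)$, and with the trivial partition for all
durations.
\end{corollary}

\section{Non-Clairvoyant Algorithm}\label{sec:nonclair}

This algorithm uses the same subgroups, with the read-only transactions placed
last, but it computes no conflict-free sets. At each start or restart, a
transaction draws a number from $\{1,\dots,n\}$, uniformly and independently. A
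conflict between different subgroups is won by the earlier subgroup. Within a
subgroup the smaller number wins, with one exception: once $T$ has beaten $T'$,
it is {\em protected} against $T'$, and keeps beating it until $T$ commits or
aborts. We break ties arbitrarily and protect the winner of a tie in the same
way, a point that~\cite{SB} leaves unspecified. We assume $n\ge2$.

\subsection{Analysis of Non-Clairvoyant Algorithm}

Lemma~\ref{lem:wait} remains true in expectation, up to a factor of $5$.

\begin{lemma}\label{lem:random}
Define $X$, $Y$ and $\Delta$ as in Lemma~\ref{lem:wait}, and condition on any
history up to time $t$. Under {\sf Non-Clairvoyant}, the expected number of
remaining steps of the phase is at most $5\tau(X)$, and
$\Delta\,\E[\tau(Y)]\le10L\,V(X)$.
\end{lemma}

\begin{proof}
A writer that survives a step has beaten every pending transaction that conflicts
with it. None of these lies in an earlier subgroup, and it is protected against
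those in its own, so it runs until it commits. Thus a writer $T$ is under way in
at most $\tau_T$ steps. A pending writer that is not under way draws a fresh
number and holds no protection.

Among $m\le n$ fresh numbers, a given one is strictly smallest with probability
\[
\frac1n\sum_{a=0}^{n-1}\Bigl(\frac an\Bigr)^{m-1}
\ \ge\ \int_0^{1-1/n}x^{m-1}\,dx
\ =\ \frac{(1-1/n)^m}{m}\ \ge\ \frac1{4m}.
\]

In at most $\tau(X)$ steps is some member of $X$ under way. In any other step of
the phase, with conditional probability at least $1/4$, some pending member of
$X$ draws a smaller number than all the others and begins its successful run.
This can happen at most $|X|$ times. So the expected number of remaining steps is
at most $\tau(X)+4|X|\le5\tau(X)$.

Now fix $T\in X$ and let $N=\{T'\in X:T\sim T'\}$, so that $\tau(N)=d(T)$ as
in~\eqref{eq:d}. In at most $d(T)$ steps is some member of $N$ under way. In any
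other step in which $T$ is pending, $T$ begins its successful run with
conditional probability at least $1/(4|N|)$. So $T$ commits within
$d(T)+4|N|\le5d(T)$ steps in expectation. Markov's inequality gives
$\Delta\Pr(T\in Y)\le5d(T)$. Multiply by $\tau_T$, sum over $X$, and apply
Lemma~\ref{lem:pairs}.
\qed
\end{proof}

\begin{theorem}[Competitive Ratio of {\sf Non-Clairvoyant}]\label{thm:random}
Let $n\ge2$. With the original partition and ties handled as above,
{\sf Non-Clairvoyant} has $\E[CR]\le61\sqrt{\ell s/\beta}$. With probability at
least $1-1/n$, it has $CR=O(\sqrt{\ell s/\beta}\,\log n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:random}, each period of $5\cdot2^{j+3}L$ steps from the start
of the phase of $A_i^j$ at least halves the expected length of its pending part.
After $\max\{k-j,0\}$ periods, this expectation is at most $V(A_i^j)/2^k$. So the
expected length of the phase is at most five times~\eqref{eq:phase}. The
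summation in Theorem~\ref{thm:main} gives $\E[M]\le60\sqrt{\ell s/\beta}\,L$.
By~\eqref{eq:ratio}, the expected makespan is at most
$D=61\sqrt{\ell s/\beta}\cdot\opt$.

Lemma~\ref{lem:random} holds after any history, and pending sets only shrink.
Hence $D$ also bounds the expected remaining time after any history. By Markov's
inequality, each block of $\lceil2D\rceil$ steps completes the workload with
conditional probability at least $1/2$. Thus $\lceil\log_2n\rceil$ blocks suffice
with probability at least $1-1/n$.
\qed
\end{proof}

\section{Tightness of the Analysis}\label{sec:tight}

We turn two standard bad inputs for first-fit coloring, the crown graph and the
binomial tree (see, e.g.,~\cite{GL}), into workloads for {\sf Clairvoyant}. In
each, the transactions have unit duration and equal size, so the two partitions
coincide.

\paragraph{The order $\sqrt{s/\beta}$ is attained.}
Let $k\ge2$ and $1\le w\le k$. Take transactions $a_0,\dots,a_{k-1}$ and
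$b_0,\dots,b_{k-1}$, each writing $w$ resources of its own. For all $i\ne j$, let
$a_i$ read one resource of $b_j$, and let $b_j$ read one resource of $a_i$. Then
$s/\beta=2k(w+k-1)<4k^2$, and $\opt=2$ because the conflict graph is bipartite.
The choices $H_t=\{a_t,b_t\}$ are maximal and give makespan $k$. So
$CR>\frac14\sqrt{s/\beta}$.

\paragraph{Small transactions do not force a constant ratio.}
A binomial tree of rank $k$ has a root of rank $k$, and each node of rank $r$ has
one child of each rank $0,\dots,r-1$. Let every node be a transaction that writes
a resource of its own and reads that of its parent. The root reads one extra
resource instead. The conflict graph is the tree, so $\opt=2$ for $k\ge1$, while
$\beta=1/2$ and every $\lambda(T)$ equals $2$. We may take $H_t$ to be the nodes
of rank $t$, since every node of larger rank has a child among them. This gives
$CR=(k+1)/2$. Lemma~1 in the arXiv version of~\cite{SB} asserts $CR\le8$ for this
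subgroup, which fails for $k\ge16$. The example also shows why the proof of
Theorem~\ref{thm:main} must allow more than a constant number of periods.

\section{Conclusions}\label{sec:concl}

One weighted count of conflicting pairs proves the competitive bound of Sharma and
Busch and improves its dependence on $\ell$. It also shows that {\sf Clairvoyant}
needs no grouping by duration or size to be $O(\sqrt{s/\beta})$-competitive. We
have not determined whether the factor $\sqrt\ell$ is necessary for the original
partition. It would also be of interest to extend the count to models in which a
conflict is discovered only when the offending access takes place.

\begin{thebibliography}{11}

\bibitem{ABK}
Adhikari, R., Busch, C., Kowalski, D.R.: Stable blockchain sharding under
adversarial transaction generation. arXiv:2404.04438 (2024)

\bibitem{AEST}
Attiya, H., Epstein, L., Shachnai, H., Tamir, T.: Transactional contention
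management as a non-clairvoyant scheduling problem. Algorithmica 57, 44--61 (2010)

\bibitem{BCFFI}
Bampis, E., Caramia, M., Fiala, J., Fishkin, A.V., Iovanella, A.: Scheduling of
independent dedicated multiprocessor tasks. In: ISAAC 2002. LNCS, vol.~2518.
Springer (2002)

\bibitem{BCKP}
Busch, C., Chlebus, B.S., Kowalski, D.R., Poudel, P.: Stable scheduling in
transactional memory. arXiv:2208.07359 (2022)

\bibitem{Diestel}
Diestel, R.: Graph Theory, 3rd edn. Springer (2005)

\bibitem{GL}
Gy\'arf\'as, A., Lehel, J.: On-line and first fit colorings of graphs. Journal of
Graph Theory 12, 217--227 (1988)

\bibitem{Irani}
Irani, S.: Coloring inductive graphs on-line. Algorithmica 11, 53--72 (1994)

\bibitem{SW}
Schneider, J., Wattenhofer, R.: Bounds on contention management algorithms. In:
ISAAC 2009. LNCS, vol.~5878. Springer (2009)

\bibitem{SB}
Sharma, G., Busch, C.: A competitive analysis for balanced transactional memory
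workloads. arXiv:1009.0056 (2010)

\bibitem{Smorodinsky}
Smorodinsky, S.: A note on the online First-Fit algorithm for coloring
$k$-inductive graphs. Information Processing Letters 109(1), 44--45 (2008)

\bibitem{TXD}
Tong, W., Xu, Y., Dong, J.: A sharp makespan bound for dense open shop schedules:
Resolving the Chen--Strusevich conjecture. arXiv:2612.32663 (2026)

\end{thebibliography}

\end{document}
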